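# The Loss from Using One Lipschitz Type Condition at a Time in Minimax Linear Prediction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Y_k=f(k)+U_k$, $k=1,2,\ldots$, where the errors are uncorrelated with mean $0$ and variance $\sigma^2$. The value $f(0)$ is to be predicted linearly from as many observations as we wish. Suppose that

$$|\Delta^r f(k)|\le c_r\sigma,\qquad k\ge0,$$

is known for every $r$ in an arbitrary nonempty set of positive integers.

Takeuchi's procedure takes these conditions one at a time. For each it fits a polynomial of degree $r-1$ with triangular weights, and it keeps the order with the least guaranteed mean square error, $\sigma^2T$. Let $\sigma^2R$ be the minimax linear risk under all the conditions together. We prove that

$$(1+T)^\kappa\le 1+R\le 1+T,\qquad \kappa=\frac4{e^2}\cdot\frac{9e^6+64}{9e^6+256}\approx0.5146,$$

and that $\kappa$ cannot be increased. For estimation at the end of a half-line in white noise, under bounds on derivatives, we prove $\kappa T\le R\le T$, and equality on the left is attained.

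## §0. Introduction.

A forecaster who extrapolates a trend by a polynomial must decide on the degree and on the length of past to be used. Takeuchi (1968) proposed to settle both by a minimax argument. When the $r$-th differences of the trend are known to be bounded, he fits a polynomial of degree $r-1$ by least squares, with weights falling linearly to zero, and chooses the window which makes the largest mean square error least. In the example closing his §3, however, a bound is known for every order. There he works out the guaranteed error for each order separately and keeps the best.

This uses one piece of knowledge and discards all the others. How much better could we do by using them together? It is not clear that the loss is bounded at all. Infinitely many conditions, each almost as informative as the chosen one, might leave a very small class of trends.

We shall show that the loss is bounded, and find the best bound, when the series is long enough for any window to be used. In the notation of the abstract, $1+T$ and $1+R$ are the mean square errors for the next observation $Y_0$, in units of $\sigma^2$. The logarithm of the first is at most $1/\kappa<1.944$ times the logarithm of the second, whatever the orders and the constants may be. For small errors this is an efficiency of more than one half. For large errors the logarithm is unavoidable, since we shall see that $T/R$ is unbounded.

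The worst system of bounds is the one for which all orders give the same guarantee. These bounds decrease roughly like $\gamma^r/r!$. On the whole line such a decrease forces a bounded function to be constant. On a half-line it does not, as $\cos\sqrt t$ shows; this difference is familiar in the theory of infinitely differentiable functions (see Mandelbrojt 1952). The square summable sequences with such a decrease are integrals of Laguerre polynomials over an interval, and one of them gives the lower bound for every system with the same value of $T$.

Earlier work on efficiency mostly concerns a single condition. Sacks and Ylvisaker (1978) found minimax linear estimators when a Taylor remainder is bounded. Triangular weights at a boundary were studied by Cheng, Fan and Marron (1997) and by Sidorenko and Riedel (2018). Gao (2018) solved the boundary problem for a bounded second derivative, and Armstrong and Kolesár (2020) computed efficiencies of fits of low degree under one such bound. For several orders at once, Lunev and Oridoroga (2009) give determinant formulas under one quadratic constraint on the derivatives, and Zhu (2021) gives rates for integrated error. We know of no earlier bound on the loss which is uniform over all systems of conditions.

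Takeuchi states that his predictor is exactly minimax under a single condition of any order. We do not rely on this statement; Gao's solution for $r=2$ in continuous time has a different form. For us $T$ is simply the guarantee which the procedure gives.

## §1. Predictors based on a single condition.

We put $\sigma=1$ and $\Delta f(k)=f(k+1)-f(k)$. Time is reversed, so that $k=0$ is the next period.

**Assumption 1.** $I$ is a nonempty set of positive integers, finite or infinite, and

$$|\Delta^rf(k)|\le c_r\qquad\text{for } k\ge0,\ r\in I,$$

where $0<c_r<\infty$. No relation among the $c_r$ is assumed.

The predictor $\sum_{k=1}^n a_kY_k$ has mean square error $\{\sum a_kf(k)-f(0)\}^2+\sum a_k^2$. Let $R_n$ be its minimax value under Assumption 1, and let $R=\inf_nR_n$. Since the class is convex and symmetric, the formula of Ibragimov and Khas'minskii (1985; see also Donoho 1994) gives

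$$R_n=\sup_f\ \frac{f(0)^2}{1+\sum_{k=1}^nf(k)^2},\tag{1.1}$$

where $f$ runs over the class.

Now fix $r$ and put $N=2r+1$. For real $\alpha>r$, fit a polynomial of degree $r-1$ with weights $(\alpha-k)_+$ and take its value at $0$. This is the only predictor which is exact for polynomials of degree less than $r$ and has coefficients $(\alpha-k)_+\psi(k)$ with $\deg\psi<r$. Writing $1-\sum a_kz^k=(1-z)^r\sum b_jz^j$, we have

$$f(0)-\sum a_kf(k)=(-1)^r\sum_j b_j\Delta^rf(j).\tag{1.2}$$

Under the single condition $|\Delta^rf|\le c$, its largest mean square error is therefore $V_\alpha+c^2B_\alpha^2$, where $V_\alpha=\sum a_k^2$ and $B_\alpha=\sum|b_j|$. We define

$$T_r(c)=\inf_{\alpha>r}\,(V_\alpha+c^2B_\alpha^2),\qquad T=\inf_{r\in I}T_r(c_r).$$

Clearly $R\le T$.

We need, for all $r$, the formulas which Takeuchi lists for $r\le4$. Let $M\ge r+1$ be an integer, and put

$$b(x)=\binom{x+r-1}{r-1}\binom{M-x}{r+1}\Big/\binom M{r+1},\qquad \phi_M(x)=-\Delta^rb(x-r).$$

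The polynomial $b$ has degree $2r$ and $b(0)=1$. It vanishes at $-1,\ldots,-(r-1)$ and at $M-r,\ldots,M$. Take $b_j=b(j)\ge0$ for $0\le j\le M$, and $b_j=0$ afterwards. Then $a_k=\phi_M(k)$ for $1\le k\le M$, and $a_k=0$ for $k\ge M$. As $\phi_M$ has degree $r$, this is the predictor with $\alpha=M$.

Put

$$P_M=\prod_{j=1}^r\frac{M+j}{M-j},\qquad s_M=\binom{2r}{r-1}\Big/\binom{M+r}{N}.$$

We have $\phi_M(0)=(-1)^{r-1}b(-r)-1=P_M-1$, and Vandermonde's convolution gives

$$B_M=\binom{M+r}N\Big/\binom M{r+1}=\frac{(r+1)!}{N!}\prod_{j=1}^r(M+j).\tag{1.3}$$

From the leading coefficient of $b$ we get $(-1)^r\Delta^r\phi_M=s_MB_M$. Substitution of $f=\phi_M$ in (1.2) now gives

$$V_M=P_M-1-s_MB_M^2,\qquad\text{where}\quad s_MB_M^2=\frac{r(r+1)}{NM}P_M.\tag{1.4}$$

Consider next $M<\alpha<M+1$. The coefficients $\phi_M(1),\ldots,\phi_M(M-1)$ annihilate $k,\ldots,k^{r-1}$, so they change sign at least $r-1$ times. Thus $\phi_M$ has $r-1$ zeros in $(1,M-1)$ and one at $M$, and its leading coefficient has sign $(-1)^r$. It follows that $\phi_M(\alpha)$ and $\phi_{M+1}(\alpha)$ have opposite signs. The predictor for $\alpha$ is therefore a convex combination of those for $M$ and $M+1$, and so $B_\alpha\ge B_M$.

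**Definition.** For a given $T>0$ we put

$$L=\log(1+T),\qquad\theta=4/e^2,\qquad\gamma=\theta L,$$

and define the *tying bounds* $\tau_r=\tau_r(T)$ by

$$\tau_r^2=\sup_{\alpha>r}\,(T-V_\alpha)/B_\alpha^2 .$$

They are positive and finite, because $V_M\to0$ and $B_\alpha\ge1$. By definition, $T_r(c)\ge T$ if and only if $c\ge\tau_r$. Since $T_r(\tau_r)\le(\tau_r/c)^2T_r(c)$ for $c<\tau_r$, we also have $T_r(\tau_r)=T$. From (1.4),

$$\tau_r^2\ge s_M+(e^L-P_M)/B_M^2\qquad\text{for every integer }M\ge r+1.\tag{1.5}$$

For an estimate in the other direction, let $r\ge2$, $V_\alpha<T$ and $M=\lfloor\alpha\rfloor$. Let $\tilde\phi$ be the polynomial $\phi_M$ of order $r-1$. Exactness gives $\sum_{k\le M}a_k\tilde\phi(k)=\tilde\phi(0)$, and (1.4) gives $\sum_{k=1}^M\tilde\phi(k)^2\le\tilde\phi(0)$. By Schwarz' inequality,

$$1+V_\alpha\ge1+\tilde\phi(0)\ge e^{r(r-1)/M}.$$

Hence $M>r(r-1)/L$. For large $r$, (1.3) then yields

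$$\tau_r\le\sqrt T\,\frac{(2r+1)!}{(r+1)!}\Big(\frac L{r(r-1)}\Big)^r,$$

and Stirling's formula gives

$$\limsup_{r\to\infty}\,(r!\,\tau_r)^{1/r}\le\gamma.\tag{1.6}$$

## §2. Minimax prediction under several conditions at once.

We use the following notation:

$$H_r(x)=\sum_{j\ge r}\frac{x^j}{j!},\qquad u=\int_0^\gamma H_1\,dx=e^\gamma-1-\gamma,\qquad v=\int_0^\gamma H_1^2e^{-x}dx=2\sinh\gamma-2\gamma,$$

$$\Phi(d)=e^\gamma-1-\frac{u^2}{d^2+v},\qquad d>0.$$

With $\beta=u/(d^2+v)$, expansion of the square shows that

$$\Phi(d)=\int_0^\gamma(e^x-\beta H_1)^2e^{-x}dx+\beta^2d^2.\tag{2.1}$$

Let $\ell_0(x)=e^x$, and for $k\ge1$ let $\ell_k$ be the Laguerre polynomial of degree $k-1$. We use the following classical facts (Szegő 1975). The $\ell_k$, $k\ge1$, form an orthonormal basis for the weight $e^{-x}$ on $(0,\infty)$. They satisfy $|\ell_k(x)|\le e^{x/2}$ there, and

$$\ell_{k+1}(x)-\ell_k(x)=-\int_0^x\ell_k(y)\,dy,\qquad (1-z)\sum_{k\ge1}\ell_k(x)z^{k-1}=e^{-xz/(1-z)}.\tag{2.2}$$

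The first identity also holds for $k=0$.

The argument proceeds in four steps. The first constructs an unfavourable trend.

**(1)** *If $d^2\ge ue^{-\gamma}H_1(\gamma)$, there is a sequence $f$ such that*

$$|\Delta^rf(k)|\le d\,H_{r+1}(\gamma)/u\quad(k\ge0,\ r\ge1),\qquad \frac{f(0)^2}{1+\sum_{k\ge1}f(k)^2}=\Phi(d).$$

*Proof.* Put

$$p(x)=\frac{1-\beta e^{-x}H_1(x)}{\beta d},\qquad f(k)=\int_0^\gamma\ell_k(x)p(x)\,dx .$$

Then $f(0)=\Phi(d)/(\beta d)$. By Parseval's identity and (2.1),

$$1+\sum_{k\ge1}f(k)^2=1+\int_0^\gamma p^2e^xdx=\frac{\Phi(d)}{\beta^2d^2},$$

which gives the ratio.

Repeated use of (2.2) and $|\ell_k|\le e^x$ gives $|\Delta^r\ell_k(x)|\le H_r(x)$ for all $k\ge0$. The function $p$ is decreasing, and by the hypothesis it is nonnegative on $[0,\gamma]$. Also $\int_0^\gamma H_1p\,dx=(u-\beta v)/(\beta d)=d$. Since $H_r/H_1$ is nondecreasing, Chebyshev's integral inequality for the measure $H_1dx$ gives

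$$|\Delta^rf(k)|\le\int_0^\gamma H_rp\,dx\le\frac du\int_0^\gamma H_r\,dx=\frac du H_{r+1}(\gamma).$$

Q.E.D.

We must show that this trend obeys all the tying bounds for a sufficiently large $d$. Define

$$D_r=\frac{(2r)!\,(2r+1)!}{\theta^{2r+1}\{r(r+1)\}^{2r}},\qquad W_r=D_1\gamma^{-1}e^{-L/2}H_{r+1}(\gamma)^2 .$$

Here $D_1=3e^6/64=18.91\ldots$ and $D_2=47.80\ldots$. From $(2r)!^2\ge4\pi r\,\theta^{2r}r^{4r}$ we get

$$D_r\ge\pi r(2r+1).\tag{2.3}$$

The next two steps prove $W_r\le\tau_r^2$. In preparation, write $H_{r+1}(x)=x^{r+1}F_r(x)/(r+1)!$, where

$$F_r(x)=(r+1)\int_0^1e^{xy}(1-y)^rdy .$$

This function is increasing and logarithmically convex, with $F_r(0)=1$. Its power series shows that $F_r(x)\le(r+2)/(r+2-x)$ for $0\le x<r+2$.

The function $e^{-x}H_{r+1}(x)/x$ is largest where $F_r(x)=r+1$, and there it equals $x^re^{-x}/r!$. Since $F_1(1.79)<2$ and $F_2(3.35)<3$, its maximum is below $0.3$ for $r=1$ and below $0.2$ for $r=2$, hence for all $r\ge2$. Moreover

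$$W_re^{-L}=D_1\gamma\, e^{-(3e^2/8-2)\gamma}\,\{e^{-\gamma}H_{r+1}(\gamma)/\gamma\}^2,$$

and the factor before the braces is at most $D_1/\{e(3e^2/8-2)\}<9.03$. Thus

$$W_1\le0.813\,e^L,\qquad W_r\le0.362\,e^L\quad(r\ge2).\tag{2.4}$$

**(2)** *For every $T>0$, $\tau_1^2\ge W_1$.*

*Proof.* Note that $W_1=\frac34L^3e^{-L/2}F_1(\gamma)^2$. Put

$$Q(\alpha)=\alpha^2/T-\sum_{k\ge1}(\alpha-k)_+^2 .$$

At a maximum of $Q$ we have $\sum(\alpha-k)_+=\alpha/T$. The predictor with that $\alpha$ has $B_\alpha=TQ/\alpha$ and $T-V_\alpha=(T/\alpha)^2Q$, so $\tau_1^2\ge1/\max Q$. The reverse inequality follows from (1.1), applied under the single condition $|\Delta f|\le\tau_1$ to $f(k)=\tau_1(\alpha-k)_+$. Hence $\tau_1^{-2}=\max Q$.

Let $\mu=1+2/T=\coth(L/2)$, and let $y$ be the fractional part of $\alpha$. Then

$$Q'(\alpha)=\alpha(\mu-\alpha)-y(1-y),$$

which is nonnegative for $\alpha\le\lfloor\mu\rfloor$. Integrating, we obtain

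$$\tau_1^{-2}\le(\mu^3-\lfloor\mu\rfloor)/6,\quad\text{with equality when $\mu$ is an integer.}\tag{2.5}$$

*Case $L\le\log3$.* Here $\mu\ge2$ and $\lfloor\mu\rfloor\ge2\mu/3$. By (2.5) and Lazarević's inequality $\cosh t\le(\sinh t/t)^3$,

$$\tau_1^2\ge\frac34L^3\cdot\frac6{5+\cosh L}.$$

It suffices to show $\frac16(5+\cosh L)F_1(\gamma)^2\le e^{L/2}$. The left side is logarithmically convex in $L$, and equality holds at $L=0$. At $L=\log3$ the left side is below $1.69$, which is less than $\sqrt3$.

In the remaining cases we use $\tau_1^2\ge e^L-2$, which is (1.5) with $M=2$.

*Case $\log3\le L\le2.4$.* At $L=2.4$ we have $F_1(\gamma)^2<2.63<e$. Logarithmic convexity gives $F_1(\gamma)^2\le e^{5L/12}$ for $L\le2.4$, so that $W_1\le\frac34L^3/(1+L/12)$. Put $t=L-\log3$. Then

$$(e^L-2)\Big(1+\frac L{12}\Big)-\frac34L^3\ge\Big(1+3t+\frac{3t^2}2+\frac{t^3}2+\frac{t^4}8\Big)\Big(1.09+\frac t{12}\Big)-\frac34(1.1+t)^3.$$

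The right side is at least $t(0.63-0.59t-0.08t^2+0.17t^3)$. The cubic in parentheses has its minimum over $t\ge0$ near $t=1.24$, and this minimum exceeds $0.09$.

*Case $L\ge2.4$.* Here $e^L-2\ge0.818\,e^L$, and (2.4) applies. Q.E.D.

**(3)** *For every $T>0$ and $r\ge2$, $\tau_r^2\ge W_r$.*

*Proof.* Suppose first that $e^L\ge P_{r+1}=\binom{2r+1}r$. Then (1.5) with $M=r+1$ gives

$$\tau_r^2\ge e^L-\binom{2r}r\ge\frac r{2r+1}e^L\ge0.4\,e^L,$$

and (2.4) applies. From now on let $e^L<P_{r+1}$, so that $L\le r\log4$. Put

$$S(L)=\binom{2r}{r-1}N!\,\Big(\frac L{r(r+1)}\Big)^Ne^{-L/3}=\frac{D_r\gamma^N}{(r+1)!^2}\,e^{-L/3}.$$

We begin by showing that

$$s_M\ge S(L_M),\qquad\text{where } L_M=\log P_M,\quad M\ge r+1.\tag{2.6}$$

Let $x_j=j/M$ and $\lambda=r(r+1)/M=2\sum_{j=1}^rx_j$. Then $L_M=2\sum\operatorname{artanh}x_j\ge\lambda$, and (2.6) says that

$$N\log(L_M/\lambda)+\sum_j\log(1-x_j^2)\le L_M/3 .$$

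Since $\log y\le y-1$ and $2Nx_j/\lambda\le4$, the left side is at most

$$\sum_j\Big\{4\Big(\frac{\operatorname{artanh}x_j}{x_j}-1\Big)+\log(1-x_j^2)\Big\}=\sum_{i\ge1}\Big(\frac4{2i+1}-\frac1i\Big)\sum_jx_j^{2i}.$$

Induction on $r$ gives $\sum_{j\le r}j^{2i}\le r(r+1)^{2i}/(2i+1)$, so that $\sum_jx_j^{2i}\le\lambda/(2i+1)$. The coefficients in the last series are positive. The series is therefore at most $\lambda(\pi^2/2-6+\log4)<\lambda/3$, and (2.6) follows.

Choose now $M\ge r+1$ with $P_{M+1}\le e^L\le P_M$. We have

$$\frac{s_{M+1}}{s_M}=\frac{M-r}{M+r+1},\qquad\frac{P_M}{P_{M+1}}=1+\frac{r(r+1)}{(M+r+1)(M-r)}.$$

Together with (1.4) these give

$$s_{M+1}+\frac{P_M-P_{M+1}}{B_{M+1}^2}=s_M\Big(1-\frac{rN}{(M+r+1)^2}\Big)\ge\delta_rs_M,\qquad\delta_r=1-\frac{rN}{4(r+1)^2}.$$

The right side of (1.5), taken with $M+1$, is an affine function of $e^L$. By (2.6) and the last inequality, it is at least $\delta_rS(L)$ at both ends of the interval $[P_{M+1},P_M]$.

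Further, $S$ is a convex function of $e^L$ wherever $(N-L/3)(N-4L/3)\ge N$. For $L\le r\log4$ this product is at least $(1+1.53r)(1+0.15r)$, which exceeds $N$ for $r\ge2$. Consequently $\tau_r^2\ge\delta_rS(L)$, that is,

$$\frac{\tau_r^2}{W_r}\ge\frac{\delta_rD_r/D_1}{F_r(\gamma)^2e^{-L/6}}.$$

The denominator is logarithmically convex in $L$. On $[0,r\log4]$ it is therefore at most the larger of $1$ and

$$2^{-r/3}\Big(\frac{r+2}{2+0.249r}\Big)^2.$$

For $r=2$ this is below $1.62$, while the numerator is $\frac{13}{18}D_2/D_1>1.82$. For $r\ge3$ the denominator is at most $(r+2)^2/15$. By (2.3) and $\delta_r>\frac12$, the numerator is at least $0.083\,r(2r+1)$, which is larger. Q.E.D.

We are now ready for the lower bound.

**Theorem 1.** *Under Assumption 1, with no limit on the number of observations,*

$$(1+T)^\kappa\le1+R\le1+T,\qquad\kappa=\theta\Big(1-\frac1{D_1+4/3}\Big)=\frac4{e^2}\cdot\frac{9e^6+64}{9e^6+256}.$$

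*Proof.* We may suppose $T>0$. Then $c_r\ge\tau_r$ for all $r\in I$. Take $d^2=W_1$. As $D_1(1-1/(2\theta))>1$,

$$e^\gamma d^2/u^2=D_1\gamma^{-1}e^{\gamma-L/2}\ge1+D_1/\gamma .\tag{2.7}$$

Since $H_1(\gamma)/u=1+\gamma/u\le1+2/\gamma$, the hypothesis of (1) holds. By (2) and (3), the sequence obtained there satisfies $|\Delta^rf|\le W_r^{1/2}\le\tau_r$ for every $r$. So it satisfies Assumption 1, and (1.1) gives $R\ge\Phi(d)$.

It remains to estimate $\Phi(d)$. Let $\chi(x)=2\sinh(x/2)$. With integrals over $[0,\gamma]$, we have $v=\int\chi^2$ and $u\le e^{\gamma/2}\int\chi$. Because $\chi(x)/x$ increases, $\int x\chi\ge\frac23\gamma\int\chi$. Schwarz' inequality then gives

$$v\ge\frac3{\gamma^3}\Big(\int x\chi\Big)^2\ge\frac4{3\gamma}e^{-\gamma}u^2.$$

By this and (2.7), the number $X=e^\gamma(d^2+v)/u^2$ is at least $1+(D_1+4/3)/\gamma$. Hence

$$1+\Phi(d)=e^\gamma(1-1/X)\ge\exp\Big(\gamma-\frac1{X-1}\Big)\ge e^{\kappa L}.$$

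Q.E.D.

The last step shows that nothing was lost by looking only at integrals of Laguerre polynomials.

**(4)** *If $\sum g(k)^2<\infty$ and $\limsup_r\,(r!\sup_k|\Delta^rg(k)|)^{1/r}\le\gamma$, then there is a function $p$ such that*

$$g(k)=\int_0^\gamma\ell_kp\,dx\quad(k\ge0),\qquad\sum_{k\ge1}g(k)^2=\int_0^\gamma p^2e^xdx .$$

*Proof.* By completeness these formulas hold for $k\ge1$, with integrals over $(0,\infty)$. The function $G(w)=\sum_r\Delta^rg(1)w^r$ is entire, of exponential type at most $\gamma$. For $|z|<1$ and $w=z/(1-z)$, Newton's formula and (2.2) give

$$G(w)=(1-z)\sum_{k\ge1}g(k)z^{k-1}=\int_0^\infty e^{-xw}p(x)\,dx .$$

This covers the half-plane $\operatorname{Re}w>-\frac12$. Thus $G(-\frac12+iy)$ is the Fourier transform of the square integrable function $pe^{x/2}$. By the Paley–Wiener theorem, $p$ vanishes beyond $\gamma$. Finally, since $\Delta^rg(0)\to0$,

$$g(0)=\sum_r(-1)^r\Delta^rg(1)=G(-1)=\int_0^\gamma e^xp\,dx .$$

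Q.E.D.

**Theorem 2.** *Let $T>0$, and let $R^{(J)}$ be the value of $R$ for $I=\{1,\ldots,J\}$ and $c_r=\tau_r(T)$. For each of these systems the procedure has the guarantee $T$, while*

$$\lim_{J\to\infty}R^{(J)}\le\Phi(\tau_1)<(1+T)^{4/e^2}-1 .$$

*The constant $\kappa$ in Theorem 1 cannot be increased, even if $I$ is required to be finite.*

*Proof.* The $R^{(J)}$ decrease to a limit $\rho$, which is positive by Theorem 1. By (1.1) there are sequences $f_J$, satisfying the first $J$ conditions, with

$$f_J(0)^2\ge\rho\,(1-1/J)\Big\{1+\sum_{k=1}^Jf_J(k)^2\Big\}.$$

Along a subsequence, $f_J/f_J(0)$ converges pointwise to some $g$, and $1/|f_J(0)|$ converges to some $\varepsilon\ge0$. Then

$$g(0)=1,\qquad\varepsilon^2+\sum_{k\ge1}g(k)^2\le1/\rho,\qquad|\Delta^rg|\le\varepsilon\tau_r\quad(r\ge1).$$

By (1.6), step (4) applies to $g$. Take $d=\tau_1$ in (2.1). Schwarz' inequality gives

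$$1=\int_0^\gamma(e^x-\beta H_1)\,p\,dx-\beta\,\Delta g(0)\le\{\Phi(\tau_1)/\rho\}^{1/2},$$

which is the first assertion.

Now let $T=2/(\mu-1)$, with $\mu\to\infty$ through the integers. By (2.5), $\tau_1^2\sim\frac34L^3=D_1\gamma^3/4$. Also $u\sim\gamma^2/2$ and $v\sim\gamma^3/3$. Hence $\log\{1+\Phi(\tau_1)\}/L\to\kappa$. Q.E.D.

## §3. Numerical remarks.

Theorems 1 and 2 enclose the least value of $R$ which is compatible with a given guarantee $T$. We have not determined this value exactly for fixed $T$, but for moderate $T$ the enclosure is narrow. The bounds below are rounded outward.

| $T$ | 0.2 | 1 | 2 | 10 |
|---|---|---|---|---|
| $\tau_1^2$ | 1/220 | 1/4 | 1 | 9 |
| lower bound $(1+T)^\kappa-1$ | 0.0983 | 0.428 | 0.760 | 2.434 |
| upper bound $\Phi(\tau_1)$ | 0.0986 | 0.432 | 0.769 | 2.473 |

Since $\kappa>\frac12$, we always have $T\le2R+R^2$. On the other hand, Theorem 2 shows that $T/R$ can be arbitrarily large when $T$ is large.

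It might be thought that the loss in Theorem 2 lies only in the guarantee, and that the chosen predictor really does better. This is not so. Replace $c_J$ by $\tau_J/2$. Then $R$ does not increase, and the procedure must choose the order $J$. Suppose that the variance of the chosen predictor were at most $T-2\eta$ for some $\eta>0$ and infinitely many $J$. Under the bound $c_J/\sqrt2$ its guarantee would be at most $T-\eta$, and so $\tau_J(T-\eta)\ge\tau_J(T)/\sqrt8$. This is impossible, because (1.6) and step (3) give

$$\lim_{r\to\infty}\{r!\,\tau_r(T)\}^{1/r}=\theta\log(1+T).$$

Thus the variance alone tends to $T$, and the loss is suffered even at $f=0$.

If the errors are independent and normal, nonlinear predictors change little. The multiples $tf$, $|t|\le1$, of the trend in step (1) form a bounded normal mean problem. For that problem the minimax risk is at least $0.8$ times the minimax linear risk (Donoho, Liu and MacGibbon 1990). The minimax risk $R^*$ among all predictors therefore satisfies

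$$\log(1+R^*)\ge0.8\,\kappa L\ge0.41\log(1+T).$$

## §4. Application to estimation at a boundary point.

The same question arises in choosing the degree of a local polynomial estimator at the end of the range of the data, as in a regression discontinuity design. We treat the usual limiting model, in which the answer is exact for every $T$.

**Assumption 2.** We observe $dY=f(t)\,dt+dZ$ for $t\ge0$, where $Z$ is a Wiener process. For each $r$ in a nonempty set $I$ of positive integers, $f^{(r-1)}$ is Lipschitz on $[0,\infty)$ with constant $c_r>0$.

We estimate $f(0)$ by $\int a\,dY$, with $a$ square integrable and of bounded support. The quantities $R$ and $T$ are defined as before, and (1.1) holds with $\int_0^nf^2$ in place of the sum.

The triangular fit of degree $r-1$ on $[0,\alpha]$ has kernel $a=-b^{(r)}$, where

$$b(t)=t^{r-1}(1-t/\alpha)^{r+1}/(r-1)! .$$

Partial integration gives $f(0)-\int af=(-1)^r\int bf^{(r)}$. Taking $f=a$ gives the variance, and the largest mean square error under $|f^{(r)}|\le c$ is

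$$\frac{2r^2(r+1)}{(2r+1)\alpha}+c^2\Big\{\frac{(r+1)!\,\alpha^r}{(2r+1)!}\Big\}^2 .$$

Put now $\gamma=\theta T$ and $h_r(x)=x^r/r!$. Minimizing over $\alpha$, we find that the tying bounds are exactly

$$\tau_r^2=D_r\,h_{r+1}(\gamma)^2/\gamma.\tag{4.1}$$

The $D_r$ increase. Indeed, let $y=1/(r+2)\le\frac13$. The inequality $\log(1+x)\le x/\sqrt{1+x}$ gives $(1+2/r)^{2r}\le e^{4-4y}$, and so

$$\frac{D_{r+1}}{D_r}=\frac{e^4(2r+1)(2r+3)}{4(r+2)^2(1+2/r)^{2r}}\ge e^{4y}(1-2y)>1 .$$

**Theorem 3.** *Under Assumption 2, let $q$ be the least element of $I$. Then*

$$\kappa_qT\le R\le T,\qquad\kappa_q=\frac4{e^2}\Big(1-\frac1{D_q+(q+1)^2/(2q+1)}\Big).$$

*For every $T>0$, equality holds on the left when $I=\{q,q+1,\ldots\}$ and the $c_r$ are the bounds (4.1).*

*Proof.* We may suppose $T>0$. The place of $\ell_k(x)$ is taken by $\ell_t(x)=J_0(2\sqrt{xt})$. This is the kernel of the Hankel transform, a unitary involution of $L^2(0,\infty)$. We have $|\ell_t|\le1$ and $\partial_t\ell_t(x)=-\int_0^x\ell_t(y)\,dy$, so that $|\partial_t^r\ell_t(x)|\le h_r(x)$.

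Put

$$d=\tau_q,\qquad u=h_{q+1}(\gamma),\qquad v=\int_0^\gamma h_q^2\,dx=\frac{(q+1)^2}{2q+1}\,\frac{u^2}\gamma,\qquad\beta=\frac u{d^2+v}.$$

Then

$$\int_0^\gamma(1-\beta h_q)^2dx+\beta^2d^2=\gamma-\beta u=\kappa_qT.\tag{4.2}$$

The function $p=(1-\beta h_q)/(\beta d)$ is decreasing. It is nonnegative on $[0,\gamma]$, because $\beta h_q(\gamma)\le(q+1)/D_q<1$ by (2.3). Let $f(t)=\int_0^\gamma\ell_tp\,dx$. Since $\int_0^\gamma h_qp\,dx=d$, Chebyshev's inequality for the measure $h_q\,dx$ gives, for $r\ge q$,

$$|f^{(r)}|\le\int_0^\gamma h_rp\,dx\le\frac du\,h_{r+1}(\gamma)=\tau_r\Big(\frac{D_q}{D_r}\Big)^{1/2}\le\tau_r .$$

So $f$ satisfies Assumption 2. By (4.2), $f(0)^2/(1+\int f^2)=\kappa_qT$, and hence $R\ge\kappa_qT$.

Suppose now that $c_r=\tau_r$ for all $r\ge q$. Choose nearly extremal functions in (1.1) for $n\to\infty$, and normalize them as in Theorem 2. Their $L^2$ norms on $[0,n]$ and their derivatives of each order $r\ge q$ stay bounded. By the Arzelà–Ascoli theorem a subsequence converges, together with its derivatives, uniformly on bounded intervals. We obtain $g$ and $\varepsilon\ge0$ with

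$$g(0)=1,\qquad\varepsilon^2+\int_0^\infty g^2\,dt\le1/R,\qquad|g^{(r)}|\le\varepsilon\tau_r\quad(r\ge q).$$

By (4.1), $g$ is the sum of its Taylor series, and $G(w)=\sum g^{(r)}(0)w^r$ is entire of exponential type at most $\gamma$. Let $p$ now denote the Hankel transform of $g$. The transform of $w^{-1}e^{-t/w}$ is $e^{-xw}$, so for $w>0$,

$$G(w)=\frac1w\int_0^\infty e^{-t/w}g(t)\,dt=\int_0^\infty e^{-xw}p(x)\,dx .$$

By the Paley–Wiener theorem $p$ vanishes beyond $\gamma$. Comparing coefficients, we get $g^{(r)}(0)=(-1)^r\int_0^\gamma h_rp\,dx$. Therefore, by Schwarz' inequality and (4.2),

$$1=\int_0^\gamma(1-\beta h_q)\,p\,dx+(-1)^q\beta g^{(q)}(0)\le(\kappa_qT/R)^{1/2}.$$

Q.E.D.

Numerically $\kappa_1=\kappa\approx0.5146$, $\kappa_2\approx0.5304$ and $\kappa_3\approx0.5354$, and $\kappa_q$ increases to $4/e^2\approx0.5413$. Thus the worst case is hardly affected by leaving out the conditions of low order.

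## References

Armstrong, T. B. and Kolesár, M. (2020). Simple and honest confidence intervals in nonparametric regression. *Quantitative Economics* 11, 1–39.

Cheng, M.-Y., Fan, J. and Marron, J. S. (1997). On automatic boundary corrections. *Ann. Statist.* 25, 1691–1708.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18, 1416–1437.

Gao, W. Y. (2018). Minimax linear estimation at a boundary point. *J. Multivariate Anal.* 165; arXiv:1710.06809.

Ibragimov, I. A. and Khas'minskii, R. Z. (1985). On nonparametric estimation of the value of a linear functional in Gaussian white noise. *Theory Probab. Appl.* 29, 18–32.

Lunev, A. A. and Oridoroga, L. L. (2009). Exact constants in generalized inequalities for intermediate derivatives. *Math. Notes* 85.

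Mandelbrojt, S. (1952). *Séries adhérentes, régularisation des suites, applications.* Gauthier-Villars.

Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *Ann. Statist.* 6, 1122–1137.

Sidorenko, A. and Riedel, K. S. (2018). Optimal boundary kernels and weightings for local polynomial regression. arXiv:1803.06044.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Takeuchi, K. (1968). Minimax linear predictor under Lipschitz' type conditions for the regression function. Report IMM 363, Courant Institute, New York University.

Zhu, Y. (2021). Phase transitions in nonparametric regressions. arXiv:2112.03626.
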